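\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\X}{\mathcal X}
\newcommand{\OO}{\mathcal O}

\title{Adam's Sharp Tails Are Pathwise:\\ Dependent Data, Corrupted Gradients, and a Momentum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Liang and Zou proved that, for unbiased gradients of bounded variance, Adam's average squared gradient norm is $\widetilde\OO(1/\sqrt{\delta T})$ with probability $1-\delta$. We strengthen this theorem by replacing its martingale analysis with a deterministic inequality: each block of gradient errors moves unmodified Adam by an amount that is only logarithmic in the size of those errors. The resulting guarantee is logarithmic in $1/\delta$ and needs neither unbiasedness, independence nor global smoothness. It gives the rate $\sqrt{\tau\log(T/\delta)/T}$ for finite-variance Markov data with mixing time $\tau$, the rate $\widetilde\OO(n^{1/3}T^{-2/3})$ for random reshuffling, and the optimal exponent among zero-respecting methods for long-memory noise. An adversarially corrupted gradient costs only the logarithm of the size of the corruption. All bounds are uniform over $0\le\beta_1\le\sqrt{\beta_2}$. The exponent $1/2$ is sharp: for any smaller exponent, no tuning of Adam has logarithmic confidence dependence, even with independent noise.
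\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Adam \citep{kingma} is often more reliable than stochastic gradient descent (SGD) when gradients contain outliers. \citet{jlz} expressed this advantage as a tail bound. For a smooth objective and unbiased gradients of bounded variance, they showed that Adam with $\beta_2=1-1/T$ satisfies
\begin{equation}\label{eq:old}
\mathcal G_T:=\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2=\OO\Big(\frac{\log^6(e/\delta)}{\sqrt{\delta T}}\Big)
\end{equation}
with probability at least $1-\delta$. \citet{jgen} extended the result to generalized smoothness and state-dependent variance. They also showed that the factor $\delta^{-1/2}$ is unavoidable for this choice of parameters, so a better tail requires a different choice.

These analyses share two restrictions. (i) The noise must be a martingale difference sequence. This fails when the data come from a Markov chain, when they are sampled without replacement, or when even one gradient is corrupted. (ii) The momentum $\beta_1$ is fixed as $T$ grows. This excludes choices such as $\beta_1=\beta_2$ and leaves open how momentum affects the tail. We therefore ask:
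\begin{quote}
\emph{Which properties of the noise, and which values of the momentum, does Adam need in order to converge with high confidence?}
\end{quote}

\begin{table}[t]
\centering\small
\caption{\em Bounds on $\mathcal G_T$ for unmodified Adam at confidence $1-\delta$, under second moments only. Problem constants and the dimension are fixed, $T$ is large, and $\ell=\log(2T/\delta)$.}
\medskip
\begin{tabular}{lllll}
\toprule
Paper & Noise & Smoothness & Momentum & Bound\\
\midrule
\citet{jlz} & unbiased & global & fixed $\beta_1$ & $\widetilde\OO(1/\sqrt{\delta T})$\\
\citet{jgen} & unbiased & $L_0$--$L_p$, $p<2$ & fixed $\beta_1$ & $\widetilde\OO(1/\sqrt{\delta T})$\\
\midrule
This paper & unbiased & local & $\beta_1\le\sqrt{\beta_2}$ & $\OO(\sqrt{\ell/T})$\\
 & Markov$^\dagger$ & local & $\beta_1\le\sqrt{\beta_2}$ & $\OO(\sqrt{\tau\ell/T})$\\
 & reshuffling$^\dagger$ & local & $\beta_1\le\sqrt{\beta_2}$ & $\OO(n^{1/3}(\ell/T)^{2/3}\log T)$\\
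 & long memory & local & $\beta_1\le\sqrt{\beta_2}$ & $\OO((\ell/T)^{\frac{2-2H}{3-2H}})$\\
\bottomrule
\end{tabular}

\medskip
\parbox{.95\linewidth}{In our rows, adversarial perturbations $c_t$ of the gradients only add $\sum_t\log(1+\|c_t\|/G)$ to $\ell$, where $G$ is a problem constant. $^\dagger$The noise is Lipschitz in $x$.}
\end{table}

\subsection{Main Contributions}

Write $\beta_2=1-1/N$, and cut the run into blocks of $N$ iterations.

(1) \textbf{A Sharper Bound without Martingale Structure.} Suppose the noise has bounded second moment, and its normalized partial sums within a block have second moment at most $\omega^2$. With probability at least $1-\delta$, Adam satisfies
\[
\mathcal G_T=\OO\Big(\omega^2+\frac{N\sqrt d\,\big(\log(2T/\delta)+\Gamma\big)}{T}\Big),
\]
where $\Gamma$ is the total logarithmic size of any corruptions (Theorem~\ref{thm:main}). Our four rows in Table~1 are special cases.

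(2) \textbf{The Momentum Threshold.} The bound does not depend on $\beta_1\in[0,\sqrt{\beta_2}]$. In contrast, the explicit constant in \eqref{eq:old} is exponential in $\beta_1^2d/(1-\beta_1)^2$. Within this range, a fixed accuracy can be reached with failure probability $e^{-\Omega(T)}$. If $\beta_2\ge1/2$ and $\beta_1\ge\beta_2^{\vartheta/2}$ for a fixed $\vartheta<1$, every tuning fails on one independent-noise instance with probability at least $T^{-\OO(1)}$, as SGD does (Theorem~\ref{thm:threshold}).

(3) \textbf{A Pathwise Analysis.} We prove a convergence bound for individual runs, with no probability involved (Proposition~\ref{prop:path}). Its key step bounds the influence of a block by the logarithm of the partial sums of its errors. This estimate keeps the cancellation among ordinary errors while capping the effect of large ones.

Our bound has three costs relative to \eqref{eq:old}. It contains a factor $\sqrt{\log T}$, so it is weaker at constant $\delta$ and is of no larger order once $\delta\le1/\log T$. The tuning uses a lower bound on $\delta$. The constants are polynomial in the inverse of Adam's offset $\epsilon$, whereas \citet{jlz} rely on a positive initial second moment.

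\subsection{Related Work}

\textbf{High-Probability Guarantees for Adam.} The closest works are \citet{jlz} and \citet{jgen}. The observation that normalization turns noise energy into a logarithm is central to both, and it is our starting point. \citet{jheavy} give sharp expected rates for $\beta_2=1-1/T$ under centered heavy-tailed noise. Polylogarithmic confidence bounds are known for light-tailed noise \citep{lrj,hong} and for clipped variants \citep{chez}. The latter paper also gives a polynomial lower bound for unclipped Adam with $\beta_2=1-1/T$, and \citet{kim} studies the slowdown caused by stored outliers. The condition $\beta_1<\sqrt{\beta_2}$ appears in \citet{reddi}. Horizon-dependent choices with $\beta_1=\beta_2$ are analyzed by \citet{liu}, using randomly scaled steps.

\textbf{Dependent Data.} Bounds in expectation for Markov data are given by \citet{dorfman} and \citet{even}. \citet{sarkar} obtain high-probability bounds under the Polyak--\L ojasiewicz condition, using clipping for heavy tails. \citet{chandak} treat stochastic approximation with long-range dependent noise. The rate $n^{1/3}T^{-2/3}$ is known for reshuffled SGD \citep{mish}, and \citet{zhang} show that reshuffled Adam reaches a neighborhood of stationarity. We know of no earlier logarithmic-confidence guarantee for unmodified Adam under finite-variance Markov noise or corruptions.

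\textbf{Techniques We Borrow.} Controlling errors through their partial sums on time windows goes back to \citet{kushner}; see \citet{lu} and \citet{qiu} for recent uses with SGD. Localization to a sublevel set follows \citet{lrj}. Our concentration step is the product argument of \citet{catoni}. The lower bounds use the three-point noise of \citet{jlz} and the chain function of \citet{carmon}.

\section{Preliminaries}

We minimize a continuously differentiable function $f:\R^d\to\R$ from a deterministic point $x_1$. At time $t$ the algorithm receives a vector $g_t$, adapted to a filtration $(\F_t)$ that is trivial for $t\le0$. Norms are Euclidean and logarithms are natural.

\subsection{The Adam Iteration}

We use the iteration studied by \citet{jlz}. Given $\gamma,\epsilon>0$, $v\ge0$ and $\beta_1,\beta_2\in[0,1)$, set $m_0=0$, $v_0=v\mathbf 1$, and
\begin{equation}\label{eq:adam}
\begin{aligned}
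m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, &\qquad v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
D_t&=\sqrt{v_t}+\epsilon, & x_{t+1}&=x_t-\gamma\,m_t/D_t.
\end{aligned}
\end{equation}
Operations on vectors act coordinatewise. In all upper bounds, $N\ge2$ is an integer and
\begin{equation}\label{eq:betas}
\beta_2=1-1/N,\qquad 0\le\beta_1\le\sqrt{\beta_2}.
\end{equation}

\subsection{Technical Assumptions}

\begin{assumption}[Finite gap]\label{a:gap}
We have $f^*:=\inf f>-\infty$, and $\Delta>0$ satisfies $f(x_1)-f^*\le\Delta$.
\end{assumption}

Smoothness is needed only near the sublevel set $\X:=\{x:f(x)\le f^*+2\Delta\}$.

\begin{assumption}[Local smoothness]\label{a:smooth}
For some $L>0$ and $G:=2\sqrt{L\Delta}$, we have $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|$ whenever $x\in\X$ and $\|y-x\|\le G/L$.
\end{assumption}

Global smoothness implies this. So does $L_0$--$L_p$ smoothness with $p<2$, for large enough $L$: the gradient is then bounded on $\X$ \citep[Lemma~5.1]{jgen}, and $G/L\to0$ as $L\to\infty$.

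Call $(\xi_t)$ an \emph{error sequence} of a run if, for each $t\le T$ with $x_1,\dots,x_t\in\X$,
\begin{equation}\label{eq:err}
\|g_t-\xi_t-\nabla f(x_t)\|\le L\max_{\max\{1,t-2N\}\le s\le t}\|x_t-x_s\|.
\end{equation}
The choice $\xi_t=g_t-\nabla f(x_t)$ always qualifies. The slack on the right lets us measure the noise at a recent iterate instead of the current one.

We extend all noise sequences by zero after time $T$. For the block $B_k:=\{(k-1)N+1,\dots,kN\}$, define
\[
Z_{k,i}:=\frac1N\max_{u\in B_k}\Big|\sum_{t\in B_k,\,t\le u}\xi_{t,i}\Big|,\qquad
Z_k:=\Big(\sum_{i=1}^dZ_{k,i}^2\Big)^{1/2},\qquad
Q_k:=\frac1N\sum_{t\in B_k}\|\xi_t\|^2.
\]
Thus $Z_k$ measures how well the errors cancel, and $Q_k$ measures their energy.

\begin{assumption}[Block second moments]\label{a:noise}
There are random sequences $(\xi_t)$ and $(c_t)$, an event $\Omega_0$, and constants $\omega,\sigma,\Gamma\ge0$ with the following properties.
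\begin{enumerate}
\item[(i)] For each $k$, the vectors $(\xi_t)_{t\in B_k}$ are $\F_{kN}$-measurable, and the block statistics of $\xi$ satisfy
\[
\E[Z_k^2\mid\F_{(k-2)N}]\le\omega^2,\qquad \E[Q_k\mid\F_{(k-2)N}]\le\sigma^2.
\]
\item[(ii)] On $\Omega_0$, the sequence $(\xi_t+c_t)$ is an error sequence and $\sum_t\log(1+\|c_t\|/G)\le\Gamma$.
\end{enumerate}
\end{assumption}

Here $\xi$ is the sampling noise and $c$ is a corruption. Individual errors may be biased and arbitrarily dependent. The event $\Omega_0$ is the whole space in all our examples except Markov data. By Doob's inequality, the assumptions of \citet{jlz} give the special case $\omega^2=4\sigma^2/N$ and $\Gamma=0$.

\textbf{Asymptotic notation.} From now on, $\OO(\cdot)$ hides only $L,\Delta,\sigma,\epsilon$ and $v$. We write
\[
\ell:=\log(2T/\delta)+\Gamma,\qquad \Lambda:=\sqrt d\,\ell,\qquad \lambda:=4\epsilon\sqrt d+2G.
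\]

\section{Main Results}

We describe the mechanism first, then state the convergence bounds, and then show where the advantage over SGD ends.

\subsection{Why Errors Have Logarithmic Influence}

Consider one coordinate of one gradient, of size $A$. After $r$ steps it contributes $(1-\beta_1)\beta_1^rA$ to the numerator and forces $D_t\ge\epsilon+\beta_2^{r/2}A/\sqrt N$. When $\beta_1\le\sqrt{\beta_2}$, the denominator remembers it at least as long as the numerator does. Its total contribution to the trajectory is then at most
\[
\gamma\sum_{r\ge0}\frac{(1-\beta_1)\beta_1^rA}{\epsilon+\beta_1^rA/\sqrt N}
\le\gamma\sqrt N\log\Big(1+\frac{A}{\epsilon\sqrt N}\Big).
\]
For SGD the corresponding contribution is $\gamma A$.

Adding these estimates over individual gradients would discard all cancellation. Lemma~\ref{lem:influence} treats a whole block at once. It shows that the errors in $B_k$ contribute at most $15(\gamma N/\epsilon)\psi_\lambda(Z_k)$ to the displacement over any time interval, where
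\begin{equation}\label{eq:psi}
\psi_\lambda(z):=\int_0^1\min\{z,\lambda/u\}\,du=
\begin{cases}z,&z\le\lambda,\\ \lambda\big(1+\log(z/\lambda)\big),&z>\lambda.\end{cases}
\end{equation}

Large errors also stall the algorithm by inflating $v_t$. With $N=T$ the stall can last for the entire run, which causes the factor $\delta^{-1/2}$ in \eqref{eq:old}. In general it lasts for a number of blocks that is logarithmic in $Q_k$. The logarithm of a variable with a finite moment has an exponential tail, so both effects concentrate.

\subsection{Convergence Rate of Adam}

Group the blocks into \emph{windows} of $W\ge8$ blocks, with index sets $\mathcal W_j:=\{(j-1)W+1,\dots,jW\}$. Put $\nu:=G+7\sigma$. The pathwise result uses two conditions on an error sequence:
\begin{gather}
\sum_{j\ge1}\Psi_j^2\le\Big(\frac G{64}\Big)^2,\qquad\text{where }\ \Psi_j:=\frac1W\sum_{k\in\mathcal W_j}\psi_\lambda(Z_k),\label{eq:A}\\
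\sum_{k\in\mathcal W_j}\log\Big(1+\frac{Q_k}{\nu^2}\Big)\le\frac W{12}\qquad\text{for every }j.\label{eq:B}
\end{gather}

\begin{prop}\label{prop:path}
Let Assumptions~\ref{a:gap}--\ref{a:smooth} and \eqref{eq:betas} hold, and let $\sigma\ge0$ be arbitrary. There is $\eta>0$, depending only on $L,\Delta,\sigma,\epsilon,v$, with the following property. If $\gamma=\eta/(WN)$, then every run with an error sequence obeying \eqref{eq:A} and \eqref{eq:B} stays in $\X$ and satisfies $\sum_{t\le T}\|\nabla f(x_t)\|^2=\OO(WN)$.
\end{prop}

Under Assumption~\ref{a:noise}, both conditions hold with high probability for a suitable $W$. This gives our main theorem. Explicit versions of both statements are in Appendix~\ref{app:formal}.

\begin{thm}\label{thm:main}
Let $2\le N\le T$ and $0<\delta<1$. Under Assumptions~\ref{a:gap}--\ref{a:noise}, Adam with \eqref{eq:betas} and a step size $\gamma=\Theta\big(1/(T\omega^2+N\Lambda)\big)$ satisfies
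\[
\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2=\OO\Big(\omega^2+\frac{N\Lambda}{T}\Big)
\]
with probability at least $\PP(\Omega_0)-\delta$.
\end{thm}

To apply the theorem, let $g_t=\nabla f(x_t)+e_t+c_t$. The corruption $c_t$ is any adapted sequence with $\sum_t\log(1+\|c_t\|/G)\le\Gamma$. We say the noise is \emph{sampled from $\pi$} if $e_t=e(x_t;\zeta_t)$ for data $\zeta_t$ that generate the filtration, each map $e(\cdot;\zeta)$ is $L$-Lipschitz on $\X$, and
\[
\E_{\zeta\sim\pi}\,e(x;\zeta)=0,\qquad \E_{\zeta\sim\pi}\|e(x;\zeta)\|^2\le\sigma^2\qquad(x\in\X).
\]

\begin{cor}\label{cor:apps}
Let Assumptions~\ref{a:gap}--\ref{a:smooth} hold and let $T\ge4\Lambda$. In each case below, there are $\beta_2$ and $\gamma$ such that, for every $\beta_1\le\sqrt{\beta_2}$, the stated bound holds with probability at least $1-\delta$, or $1-2\delta$ in case (b).
\begin{enumerate}
\item[(a)] \emph{Unbiased noise.} If $\E[e_t\mid\F_{t-1}]=0$ and $\E[\|e_t\|^2\mid\F_{t-1}]\le\sigma^2$ on $\{x_t\in\X\}$, then $\mathcal G_T=\OO(\sqrt{\Lambda/T})$.
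\item[(b)] \emph{Markov data.} Let the noise be sampled from $\pi$ by a stationary Markov chain with kernel $P$, where $\sup_\zeta\|P^\tau(\zeta,\cdot)-\pi\|_{\rm TV}\le1/4$ for an integer $\tau\ge1$. If $T\ge9\tau\Lambda\log^2(2T/\delta)$, then $\mathcal G_T=\OO(\sqrt{\tau\Lambda/T})$.
\item[(c)] \emph{Random reshuffling.} Let the noise be sampled from the uniform law on $n\ge2$ items, using an independent uniform permutation in each epoch. If $T\ge n^2\Lambda$, then $\mathcal G_T=\OO(n^{1/3}(\Lambda/T)^{2/3}\log T)$.
\item[(d)] \emph{Long memory.} Let $H\in[1/2,1)$. If, for every $N$ and every tuning, $\xi_t=e_t$ satisfies Assumption~\ref{a:noise}(i) with $\omega=\sigma N^{H-1}$, then $\mathcal G_T=\OO\big((\Lambda/T)^{(2-2H)/(3-2H)}\big)$.
\end{enumerate}
\end{cor}

Case (a) contains the settings of \citet{jlz} and \citet{jgen}. With $\Gamma=0$, tuning once for $\delta=1/T$ gives $\OO(d^{1/4}\sqrt{\log T/T})$ for all $\delta\ge1/T$. This covers the whole range in which \eqref{eq:old} tends to zero.

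The dependence on corruptions is also mild. In case (a), with $d$ and $\delta$ fixed, $\mathcal G_T$ still tends to zero after $o(T/\log T)$ corruptions of polynomial size, or after one corruption of size $e^{o(T)}$.

\subsection{When Adam Has an Advantage over SGD}

We first show that the exponent in case (d) is the right one. A method started at $x_1=0$ is \emph{zero-respecting} if each $x_t$ is supported on the union of the supports of $g_1,\dots,g_{t-1}$. Adam, SGD and their clipped versions all have this property.

\begin{prop}\label{prop:lower}
For every $H\in[1/2,1)$ and $T\ge2$, there is an instance of case (d) with $L=\Delta=\sigma=1$ and $\Gamma=0$ on which every zero-respecting method satisfies
\[
\min_{t\le T}\|\nabla f(x_t)\|^2\ge2^{-13}\,T^{-(2-2H)/(3-2H)}.
\]
\end{prop}

The dimension of this instance grows with $T$. At constant $\delta$, the dimension-free bound in Theorem~\ref{thm:formal}(ii) matches it up to a logarithm.

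The next result concerns the original setting of \citet{jlz}. It shows that the range of momentum in Theorem~\ref{thm:main} has the best possible exponent.

\begin{thm}\label{thm:threshold}
Let $T\ge2$, $\vartheta\in(0,1)$, $f(x)=x^2/2$ and $x_1=1$. There is an i.i.d.\ additive noise law with mean zero and variance one such that
\[
\PP(\mathcal G_T>1/4)\ge\tfrac14\,(100T^3)^{-2/(1-\vartheta)}
\]
for Adam with any $\gamma,\epsilon>0$, $v\ge0$, $\beta_2\in[1/2,1)$ and $\beta_1\in[\beta_2^{\vartheta/2},1)$. The same bound holds for SGD with any constant step size and any momentum, that is, for \eqref{eq:adam} with $D_t$ replaced by $1$.
\end{thm}

For comparison, apply Theorem~\ref{thm:main} to this problem with a large constant $N$ and $\ell=cT$, for a small constant $c$. It gives $\PP(\mathcal G_T>1/4)\le2Te^{-cT}$ for every $\beta_1\le\sqrt{\beta_2}$ and every such noise law. Thus, along the family $\beta_1=\beta_2^{\vartheta/2}$ with $\beta_2\ge1/2$, the number of iterations needed for confidence $1-\delta$ is $\OO(\log(e/\delta))$ when $\vartheta\ge1$. It is $\Omega(\delta^{-(1-\vartheta)/6})$ when $\vartheta<1$.

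\section{Proof Sketch of Proposition~\ref{prop:path} and Theorem~\ref{thm:main}}

\noindent\textbf{Step 1 (Summation by Parts).} Momentum writes the displacement as a mixture, over delays $r$, of sums $\sum_s\xi_s/D_{s+r}$. Within a block, the denominators are almost increasing. A partial sum of errors is bounded by $NZ_k$. Up to the contribution of the signal, it is also bounded by a multiple of $N$ times the current denominator. Summation by parts with the smaller of these bounds produces $\psi_\lambda(Z_k)$.

\noindent\textbf{Step 2 (Calm Blocks).} A block of energy $Q_k$ inflates the denominator for at most $3\log(1+Q_k/\nu^2)$ blocks. By \eqref{eq:B}, all denominators are bounded by a constant on at least half of every window.

\noindent\textbf{Step 3 (One Window as One Gradient Step).} The displacement over a window is therefore a gradient step with a well-conditioned diagonal preconditioner, plus an error. By \eqref{eq:A}, these errors are square-summable. An induction keeps the run in $\X$ and bounds the sum of squared gradients.

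\noindent\textbf{Step 4 (From Paths to Probabilities).} Both conditions follow from bounds on sums of the form $\sum_k\log(1+X_k)$. The exponential of such a sum is $\prod_k(1+X_k)$, whose expectation involves only the conditional means of the $X_k$.

\section{Conclusion}

Adam's high-confidence behavior follows from a deterministic property of its update. For $\beta_1\le\sqrt{\beta_2}$, second moments of block averages are enough for logarithmic confidence dependence, whether the data are independent, Markovian, reshuffled or partly corrupted. It remains open whether the same generality can be reached with constants that stay bounded as $\epsilon\to0$, and whether the factor $\log T$ can be reduced.

\appendix

\section{Useful Lemmas}

The lemmas in this section are proved in Appendix~\ref{app:lemmas}. We write $w_r:=(1-\beta_1)\beta_1^r$ for the momentum weights, with $0^0=1$, so that $m_t=\sum_{s\le t}w_{t-s}g_s$. We use $1/4\le\beta_2^N\le1/e$ throughout.

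\begin{lem}\label{lem:psi}
For $b>0$ and $z\ge0$, the function $\psi_b(z)$ is nondecreasing in both arguments and subadditive in $z$. It satisfies
\[
\min\{z,b\}\le\psi_b(z)\le\min\{z,\,2b\log(1+z/b)\},\qquad
\int_\epsilon^\infty\frac{\min\{z,4u\}}{u^2}\,du=\frac{\psi_{4\epsilon}(z)}\epsilon.
\]
For a vector $z\in[0,\infty)^d$, we have $\|(\psi_b(z_i))_i\|\le\psi_{b\sqrt d}(\|z\|)$.
\end{lem}

\begin{lem}[Summation by parts]\label{lem:abel}
Let $p\le q<p+N$ be integers. Let $\phi:(0,\infty)\to[0,\infty)$ be bounded and nondecreasing. Suppose that $u_p,\dots,u_q\ge u_*>0$ satisfy $u_{s+1}\ge(1-1/N)u_s$, and that $\max\{|S_{s-1}|,|S_s|\}\le\phi(u_s)$ for $p\le s\le q$. Then
\[
\Big|\sum_{s=p}^q\frac{S_s-S_{s-1}}{u_s}\Big|\le5\int_{u_*}^\infty\frac{\phi(u)}{u^2}\,du.
\]
\end{lem}

\begin{lem}[Influence of one block]\label{lem:influence}
Assume \eqref{eq:betas}, and suppose $\|g_t-\xi_t\|\le2G$ for all $t\le n$. For an integer interval $I\subseteq[1,n]$, define
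\[
U_k(I):=\gamma\sum_{t\in I}\ \sum_{s\in B_k,\,s\le t}w_{t-s}\,\frac{\xi_s}{D_t}.
\]
Then
\begin{equation}\label{eq:loginf}
\|U_k(I)\|\le\frac{15\gamma N}{\epsilon}\,\psi_\lambda(Z_k).
\end{equation}
If, for an integer $r_0\ge1$, we have $t-s\ge r_0$ for all $t\in I$ and $s\in B_k$, then also
\begin{equation}\label{eq:lininf}
\|U_k(I)\|\le\frac{5\gamma N}{\epsilon}\,\beta_1^{r_0}Z_k.
\end{equation}
\end{lem}

\begin{lem}[Calm blocks]\label{lem:calm}
Call block $k$ \emph{calm} if $Q_l<2^{k-l}\nu^2$ for all $l\le k$. Under \eqref{eq:B}, every window contains at least $W/2$ calm blocks. If $t$ lies in a calm block and $\|g_s-\xi_s\|\le2G$ for all $s\le t$, then
\[
D_{t,i}\le\bar D:=\epsilon+\sqrt v+2G+4\nu\qquad\text{for every }i.
\]
\end{lem}

\begin{lem}\label{lem:product}
Let $X_k\ge0$ be $\F_{kN}$-measurable, with $\E[X_k\mid\F_{(k-2)N}]\le b$. For a finite deterministic set $S$ and $y>0$, with probability at least $1-e^{-y}$,
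\[
\sum_{k\in S}\log(1+X_k)\le b|S|+2y.
\]
\end{lem}

\section{Formal Statements and Proofs for Adam}\label{app:formal}

Throughout this section,
\begin{equation}\label{eq:params}
\kappa:=\frac{8\bar D}\epsilon=\frac{8(\epsilon+\sqrt v+6G+28\sigma)}{\epsilon},\qquad
h:=\frac1{64\kappa L},\qquad \gamma:=\frac{\epsilon h}{WN}.
\end{equation}
In particular, $\kappa\ge8$.

\subsection{Formal Statement and Proof of Proposition~\ref{prop:path}}

\begin{prop}\label{prop:formal}
Let Assumptions~\ref{a:gap}--\ref{a:smooth} hold. Run Adam with \eqref{eq:betas} and \eqref{eq:params}, for an integer $W\ge8$. If the run has an error sequence satisfying \eqref{eq:A} and \eqref{eq:B}, then $x_1,\dots,x_{T+1}\in\X$ and
\[
\sum_{t=1}^T\|\nabla f(x_t)\|^2\le40\kappa^2G^2WN.
\]
\end{prop}

\begin{proof}
For $x\in\X$ and $\|y-x\|\le G/L$, integration along the segment gives
\begin{equation}\label{eq:descent}
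f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.
\end{equation}
It follows that $\|\nabla f\|\le G$ on $\X$. Otherwise, a step of length $G/L$ against the gradient would lower $f$ by more than $G^2/(2L)=2\Delta$.

\medskip\noindent\textbf{Step 1 (Induction Hypothesis).}
Window $j$ consists of the times $t_j\le t<t_{j+1}$, where $t_j:=(j-1)WN+1$. Fix $n\le T$, and let $J$ be the window that contains $n$. For $j\le J$, set
\[
a_j:=\nabla f(x_{t_j}),\qquad \rho_j:=\operatorname{diam}\{x_t:t_j\le t\le\min\{t_{j+1},n\}\},
\]
and put $\rho_0:=0$. The induction hypothesis at $n$ is that $x_1,\dots,x_n\in\X$ and that $\rho_j\le G/(2L)$ for all $j\le J$. It holds at $n=1$. We assume it at $n$ and prove it at $n+1$.

Write $\mu_s:=g_s-\xi_s$. If $s\le n$ lies in window $l$, then \eqref{eq:err} gives
\begin{equation}\label{eq:mu}
\|\mu_s-\nabla f(x_s)\|\le L(\rho_l+\rho_{l-1})\le G.
\end{equation}
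Hence $\|\mu_s\|\le2G$, and Lemmas~\ref{lem:influence} and~\ref{lem:calm} apply up to time $n$.

\medskip\noindent\textbf{Step 2 (Displacement within a Window).}
Let $I=\{p,\dots,q\}\subseteq[1,n]$ lie in window $j$. Expanding the momentum gives
\begin{equation}\label{eq:decomp}
x_{q+1}-x_p=-A_Ia_j-\gamma\sum_{t\in I}\sum_{s\le t}w_{t-s}\frac{\mu_s-a_j}{D_t}-\sum_kU_k(I).
\end{equation}
Here $A_I$ is the diagonal matrix with entries $\gamma\sum_{t\in I}(1-\beta_1^t)/D_{t,i}\in[0,h]$. To bound the last two terms, let $\chi_m:=\min\{1,2^{2-m}\}$ for $m\ge0$. Note that $\sum_m\chi_m=4$ and $\beta_1^{WN}\le e^{-W/2}\le1/2$.

Consider the middle term. Let $t\in I$, and let $s\le t$ lie in window $l$. Pass from $x_s$ to $x_{t_j}$ through the window endpoints, applying Assumption~\ref{a:smooth} at each move. Together with \eqref{eq:mu}, this gives
\[
\|\mu_s-a_j\|\le2L\sum_{m=l-1}^j\rho_m.
\]
A given $\rho_m$ appears only when $l\le m+1$. If $j-m\ge3$, such times $s$ satisfy $t-s\ge(j-m-2)WN$, so their total weight is at most $\beta_1^{(j-m-2)WN}\le\chi_{j-m}$. If $j-m\le2$, their total weight is at most $1=\chi_{j-m}$. The middle term therefore has norm at most $2hL\sum_{m\le j}\chi_{j-m}\rho_m$.

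For the last term, only blocks $k\in\mathcal W_l$ with $l\le j$ contribute. We claim that
\[
\|U_k(I)\|\le\frac{15h}W\,\chi_{j-l}\,\psi_\lambda(Z_k).
\]
For $j-l\le2$ this is \eqref{eq:loginf}. For $j-l\ge3$, condition \eqref{eq:A} gives $\psi_\lambda(Z_k)\le WG/64\le W\lambda/2$. By \eqref{eq:psi}, this implies $Z_k\le e^{W/2}\psi_\lambda(Z_k)$. The claim now follows from \eqref{eq:lininf} with $r_0=(j-l-1)WN$, since $\beta_1^{r_0}\le e^{-W/2}\chi_{j-l}$.

Combining these estimates, we obtain
\begin{equation}\label{eq:window}
\|x_{q+1}-x_p+A_Ia_j\|\le hE_j,\qquad E_j:=\sum_{l=1}^j\chi_{j-l}\,(2L\rho_l+15\Psi_l).
\end{equation}
The induction hypothesis and \eqref{eq:A} give $E_j\le4(G+15G/64)\le5G$. Thus $\|x_{q+1}-x_p\|\le6hG\le G/(2L)$. Since $q=n$ is allowed, this proves the diameter condition at $n+1$.

\medskip\noindent\textbf{Step 3 (Square-Summability of the Errors).}
Write $|a|_2:=(\sum_{j\le J}\|a_j\|^2)^{1/2}$, and define $|E|_2$, $|\rho|_2$ and $|\Psi|_2$ in the same way. By \eqref{eq:window},
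\begin{equation}\label{eq:rho}
|\rho|_2\le h(|a|_2+|E|_2).
\end{equation}
Young's convolution inequality then gives
\[
|E|_2\le8L|\rho|_2+60|\Psi|_2\le\frac{|a|_2+|E|_2}{8\kappa}+\frac{60}{64}G.
\]
Since $\kappa\ge8$, rearranging yields
\begin{equation}\label{eq:E}
|E|_2\le\frac{|a|_2}{7\kappa}+G.
\end{equation}

\medskip\noindent\textbf{Step 4 (Descent).}
Let $I$ be the whole of a window $j<J$. By Lemma~\ref{lem:calm}, it contains at least $W/2-2\ge W/4$ calm blocks other than $B_1$ and $B_2$. On these blocks, $D_{t,i}\le\bar D$ and $1-\beta_1^t\ge1/2$. Every diagonal entry of $A_I$ is therefore at least $\gamma WN/(8\bar D)=h/\kappa$.

Apply \eqref{eq:descent} from $x_{t_j}$ to $x_{\min\{t_{j+1},n+1\}}$ and sum over $j\le J$. In window $J$, use only $A_I\succeq0$ and $\|a_J\|\le G$. With \eqref{eq:window}, this gives
\[
f(x_{n+1})-f(x_1)\le-\frac h\kappa\big(|a|_2^2-G^2\big)+h|a|_2|E|_2+\frac h{64\kappa}\big(|a|_2^2+|E|_2^2\big).
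\]
By \eqref{eq:E}, we have
\[
|a|_2|E|_2\le\Big(\frac17+\frac14\Big)\frac{|a|_2^2}\kappa+\kappa G^2,\qquad |E|_2^2\le|a|_2^2+2G^2.
\]
Since $\frac17+\frac14+\frac1{32}<\frac12$, it follows that
\begin{equation}\label{eq:energy}
f(x_{n+1})-f^*+\frac h{2\kappa}|a|_2^2\le\Delta+2h\kappa G^2=\frac98\Delta.
\end{equation}
Hence $x_{n+1}\in\X$, and the induction is complete.

\medskip\noindent\textbf{Step 5 (Summing the Gradients).}
Take $n=T$. Then \eqref{eq:energy} gives $|a|_2\le6\kappa G$. Next, \eqref{eq:E} gives $|E|_2\le2G$, and \eqref{eq:rho} gives $L|\rho|_2\le G$. In window $j$ we have $\|\nabla f(x_t)\|\le\|a_j\|+L\rho_j$. Therefore
\[
\sum_{t=1}^T\|\nabla f(x_t)\|^2\le WN(6\kappa G+G)^2\le40\kappa^2G^2WN.\qedhere
\]
\end{proof}

\subsection{Formal Statement and Proof of Theorem~\ref{thm:main}}

\begin{thm}\label{thm:formal}
Let $2\le N\le T$ and $0<\delta<1$. Run Adam with \eqref{eq:betas} and \eqref{eq:params}, under Assumptions~\ref{a:gap}--\ref{a:noise}. In each case below, with probability at least $\PP(\Omega_0)-\delta$, the run stays in $\X$ and the stated bound holds.
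\begin{enumerate}
\item[(i)] If $W=\big\lceil2^{15}\big(\frac{T\omega^2}{NG^2}+\frac{\lambda\ell}G\big)\big\rceil$, then
$\displaystyle\mathcal G_T\le2^{21}\kappa^2\Big(\omega^2+\frac{G\lambda\ell N}T\Big)$.
\item[(ii)] If $\Gamma=0$ and $W=\big\lceil2^{15}\big(\frac{T\omega^2}{\delta NG^2}+\ell\big)\big\rceil$, then
$\displaystyle\mathcal G_T\le2^{21}\kappa^2\Big(\frac{\omega^2}\delta+\frac{G^2\ell N}T\Big)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\ell_0:=\log(2T/\delta)\ge1$ and $K:=\lceil T/N\rceil\le2T/N$. Unprimed statistics refer to $\xi$, and primed statistics refer to $\xi+c$. We show that the primed statistics satisfy \eqref{eq:A} and \eqref{eq:B} on $\Omega_0$, outside an event of probability $\delta$. Both bounds then follow from Proposition~\ref{prop:formal}, because $40(2^{15}+1)\le2^{21}$.

\medskip\noindent\textbf{Step 1 (Condition \eqref{eq:B}).}
Since $N\ge2$, we have $Q_k'\le2Q_k+\sum_{t\in B_k}\|c_t\|^2$. Since $\nu\ge G$, this gives
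\[
\log(1+Q_k'/\nu^2)\le\log(1+2Q_k/\nu^2)+2\sum_{t\in B_k}\log(1+\|c_t\|/G).
\]
Apply Lemma~\ref{lem:product} with $X_k=2Q_k/\nu^2$, $b=2/49$ and $y=\ell_0$ to each window that meets $[1,T]$. There are at most $T$ such windows, and all later statistics vanish. On $\Omega_0$, outside an event of probability $\delta/2$, every window therefore satisfies
\[
\sum_{k\in\mathcal W_j}\log(1+Q_k'/\nu^2)\le\frac{2W}{49}+2\ell_0+2\Gamma\le\frac W{12}.
\]
The last inequality uses $W\ge48\ell$.

\medskip\noindent\textbf{Step 2 (Condition \eqref{eq:A} in Case (i)).}
Set $Y_k:=\log(1+Z_k^2/(G\lambda))$ and $Y:=\sum_{k\le K}Y_k$. By Lemma~\ref{lem:product}, with probability at least $1-\delta/2$, we have $Y\le K\omega^2/(G\lambda)+2\ell_0$. On this event,
\[
\theta:=\frac{\lambda(Y+\Gamma)}{GW}\le2^{-14}.
\]
We have $Z_k'\le Z_k+\sum_{t\in B_k}\|c_t\|$. By subadditivity of $\psi_\lambda$, the sequence $(\Psi_j')_j$ is bounded by the sum of three sequences. We bound their Euclidean norms using Lemma~\ref{lem:psi}.
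\begin{itemize}
\item If $Z_k\le G$, then $Z_k^2/(G\lambda)\le1$, so $\psi_\lambda(Z_k)^2\le Z_k^2\le2G\lambda Y_k$. By Cauchy--Schwarz within each window, these blocks contribute at most $\sqrt{2G\lambda Y/W}$.
\item If $Z_k>G$, then $\psi_\lambda(Z_k)\le2\lambda\log(1+Z_k/\lambda)\le2\lambda Y_k$. These blocks contribute at most $2\lambda Y/W$.
\item Each corruption satisfies $\psi_\lambda(\|c_t\|)\le2\lambda\log(1+\|c_t\|/G)$. On $\Omega_0$, the corruptions contribute at most $2\lambda\Gamma/W$.
\end{itemize}
Hence $(\sum_j\Psi_j'^2)^{1/2}\le G(\sqrt{2\theta}+2\theta)\le G/64$.

\medskip\noindent\textbf{Step 3 (Condition \eqref{eq:A} in Case (ii)).}
Here $c=0$ on $\Omega_0$. By $\psi_\lambda(z)\le z$, Cauchy--Schwarz and Markov's inequality, with probability at least $1-\delta/2$,
\[
\sum_j\Psi_j^2\le\frac1W\sum_{k\le K}Z_k^2\le\frac{2K\omega^2}{\delta W}\le2^{-13}G^2.\qedhere
\]
\end{proof}

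\subsection{Proof of Corollary~\ref{cor:apps}}

In each case we verify Assumption~\ref{a:noise}, choose $N\in[2,T]$, and apply Theorem~\ref{thm:formal}(i). Setting the errors to zero after time $T$ can only decrease $Z_k$ and $Q_k$, so it is enough to bound full blocks.

\paragraph{Case (a).}
Take $\xi_t=e_t\mathbf 1\{x_t\in\X\}$. This is a martingale difference sequence. Doob's $L^2$ inequality in each coordinate gives $\omega^2=4\sigma^2/N$. Choose $N=\lceil\sqrt{T/\Lambda}\rceil$.

\paragraph{Case (b).}
Choose $N=\lceil\sqrt{\tau T/\Lambda}\rceil$, so that $N\ge3\tau\log(2T/\delta)$. We use the standard consequence of mixing,
\[
\sup_\zeta\|P^t(\zeta,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor t/\tau\rfloor}.
\]

We first prove a maximal inequality for the stationary chain. Let $\varphi\in L^2(\pi)$ have mean zero, and put $R=P^\tau$. Cauchy--Schwarz with respect to $|R^m(\zeta,\cdot)-\pi|$ gives
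\[
|R^m\varphi(\zeta)|^2\le2^{1-m}\big(R^m(\varphi^2)(\zeta)+\|\varphi\|_\pi^2\big).
\]
Thus $\|R^m\varphi\|_\pi\le2^{1-m/2}\|\varphi\|_\pi$. The function $u:=\sum_{m\ge0}R^m\varphi$ therefore satisfies $\|u\|_\pi\le6\|\varphi\|_\pi$ and $\varphi=u-Ru$. For a stationary $R$-chain $(y_j)$,
\[
\sum_{j=1}^q\varphi(y_j)=\Big[u(y_1)+\sum_{j=2}^q\big(u(y_j)-Ru(y_{j-1})\big)\Big]-Ru(y_q).
\]
The bracket is a martingale whose increments have $L^2$ norm at most $\|u\|_\pi$. Apply Doob's inequality to it, and bound the maximum of $|Ru(y_q)|^2$ by a sum. The maximal absolute partial sum over $q\le M$ then has $L^2$ norm at most $3\sqrt M\|u\|_\pi$. Splitting $\{1,\dots,N\}$ into $\tau$ residue classes, each of size at most $2N/\tau$, we obtain
\begin{equation}\label{eq:markov}
\E\max_{q\le N}\Big|\sum_{t=1}^q\varphi(\zeta_t)\Big|^2\le648\,\tau N\|\varphi\|_\pi^2.
\end{equation}

We next decouple each block from the past. For $k\ge3$, let $\mathsf P$ be the joint law of $(\zeta_t)_{t\le(k-2)N}$ and $(\zeta_t)_{t\in B_k}$, and let $\mathsf Q$ be the product of their marginals. The Markov property gives $\|\mathsf P-\mathsf Q\|_{\rm TV}\le2^{-\lfloor N/\tau\rfloor}$. The Hahn decomposition gives a set $S$ with $\mathsf P\le2\mathsf Q$ on $S$ and $\mathsf P\ge2\mathsf Q$ on $S^c$. Hence
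\[
\mathsf P(S^c)\le2(\mathsf P-\mathsf Q)(S^c)\le2^{1-\lfloor N/\tau\rfloor}\le\delta/T.
\]
Let $\Omega_k\in\F_{kN}$ be the event that this pair lies in $S$, and let $\Omega_1,\Omega_2$ be the whole space. Then $\Omega_0:=\bigcap_{1\le k\le\lceil T/N\rceil}\Omega_k$ has probability at least $1-\delta$.

Put $\bar x_k:=x_{\max\{1,(k-2)N+1\}}$, which is $\F_{(k-2)N}$-measurable. For $t\in B_k$, define
\[
\xi_t:=e(\bar x_k;\zeta_t)\,\mathbf 1\{\bar x_k\in\X\}\,\mathbf 1_{\Omega_k}.
\]
On $\Omega_0$, the Lipschitz property of $e$ shows that $\xi+c$ satisfies \eqref{eq:err}. Since $\mathsf P\le2\mathsf Q$ on $S$, the conditional means of $Z_k^2$ and $Q_k$ are at most twice their values for an independent stationary block. By \eqref{eq:markov} in each coordinate, Assumption~\ref{a:noise} holds with $\omega^2=1296\tau\sigma^2/N$ and with $2\sigma^2$ in place of $\sigma^2$.

\paragraph{Case (c).}
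Choose $N=n\lceil(T/(n^2\Lambda))^{1/3}\rceil$, so that each block consists of whole epochs. Put $\bar x_k:=x_{(k-1)N+1}$ and $\xi_t:=e(\bar x_k;\zeta_t)\mathbf 1\{\bar x_k\in\X\}$ for $t\in B_k$. Then $\xi+c$ satisfies \eqref{eq:err}, and $Q_k\le\sigma^2$.

Condition on $\F_{(k-1)N}$, with $\bar x_k\in\X$, and fix a coordinate. Its errors on the $n$ items are numbers $b_1,\dots,b_n$ with sum zero. Let $V=\sum_jb_j^2$, which we may assume is positive. Generate a permutation by sorting independent uniform variables $y_j$. The maximal absolute partial sum in one epoch is
\[
M=\sup_y\Big|\sum_jb_j\mathbf 1\{y_j\le y\}\Big|,
\]
and the process inside has mean zero. Let $M'$ be the same quantity with an independent random sign attached to each $b_j$. Given $(y_j)$, the maximal Hoeffding inequality yields $\PP(M'>x)\le2e^{-x^2/(2V)}$. The symmetrization inequality then gives
\[
\E e^{M^2/(16V)}\le\E e^{M'^2/(4V)}\le3.
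\]
Partial sums return to zero after each epoch. By Jensen's inequality, the maximum of $M^2$ over $N/n$ epochs has mean at most $16V\log(3N/n)$. Summing over coordinates, we may take $\omega^2=16n\sigma^2\log(3N/n)/N^2$.

\paragraph{Case (d).}
Choose $N=\lceil(T/\Lambda)^{1/(3-2H)}\rceil$. \qed

\section{Proofs of All Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:psi}}
Monotonicity, subadditivity and the bounds $\min\{z,b\}\le\psi_b(z)\le z$ hold already for the integrand in \eqref{eq:psi}. Integrating $\min\{z,b/u\}\le2zb/(b+uz)$ gives the logarithmic bound. The substitution $u\mapsto\epsilon/u$ gives the integral identity. For vectors, apply Minkowski's integral inequality together with
$\|(\min\{z_i,b/u\})_i\|\le\min\{\|z\|,b\sqrt d/u\}$. \qed

\subsection{Proof of Lemma~\ref{lem:abel}}
Let $F(y):=\int_y^\infty\phi(u)u^{-2}du$. Since $\phi$ is nondecreasing, we have $\phi(y)/y\le F(y)$, and $F(by)\le F(y)/b$ for $0<b\le1$. The sum in the lemma equals
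\[
\frac{S_q}{u_q}-\frac{S_{p-1}}{u_p}+\sum_{s=p}^{q-1}S_s\Big(\frac1{u_s}-\frac1{u_{s+1}}\Big).
\]
Each boundary term is at most $F(u_*)$ in absolute value. Because $|S_s|\le\phi(\min\{u_s,u_{s+1}\})$, the $s$-th summand is at most $|F(u_{s+1})-F(u_s)|$ in absolute value.

The condition $u_{s+1}\ge(1-1/N)u_s$ gives $(1-1/N)F(u_{s+1})\le F(u_s)$. So each increase of the sequence $F(u_s)$ is at most $F(u_*)/N$, and the increases sum to at most $F(u_*)$. The total variation equals $F(u_p)-F(u_q)$ plus twice the sum of the increases. It is therefore at most $3F(u_*)$. \qed

\subsection{Proof of Lemma~\ref{lem:influence}}
Fix a coordinate $i$ and omit it from the notation. Set
\[
z:=Z_{k,i},\qquad b:=\frac1N\sum_{t\in B_k,\,t\le n}|g_t-\xi_t|,\qquad S_u:=\sum_{t\in B_k,\,t\le u}\xi_t.
\]
Then $|S_u|\le Nz$. Grouping the terms by their delay $r=t-s$ gives
\[
U_k(I)=\gamma\sum_{r\ge0}w_rR_r,\qquad R_r:=\sum_{s\in B_k,\ s+r\in I}\frac{\xi_s}{D_{s+r}}.
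\]
Each $R_r$ runs over at most $N$ consecutive indices, and $D_{t+1}\ge\sqrt{\beta_2}\,D_t\ge(1-1/N)D_t$. Lemma~\ref{lem:abel} therefore applies with $u_s=D_{s+r}$. The choice $\phi\equiv Nz$ gives $|R_r|\le5Nz/\epsilon$. Since $\sum_{r\ge r_0}w_r=\beta_1^{r_0}$, this proves \eqref{eq:lininf}.

For \eqref{eq:loginf}, let $s,u\in B_k$ with $u\le s+r\le n$. By $\beta_2^N\ge1/4$ and Cauchy--Schwarz,
\[
v_{s+r}\ge\frac{\beta_2^r}{4N}\sum_{t\in B_k,\,t\le u}g_t^2\ge\frac{\beta_2^r}{4N^2}\Big(\sum_{t\in B_k,\,t\le u}g_t\Big)^2.
\]
Consequently,
\begin{equation}\label{eq:selfbound}
|S_u|\le N\big(b+2\beta_2^{-r/2}\sqrt{v_{s+r}}\big).
\end{equation}

\emph{Short delays.} If $r<N$, then $\beta_2^{-r/2}\le2$. By \eqref{eq:selfbound} and $S_{(k-1)N}=0$, Lemma~\ref{lem:abel} applies with $u_*=\epsilon$ and $\phi(u)=N(\min\{z,b\}+\min\{z,4u\})$. With Lemma~\ref{lem:psi}, it gives
\[
|R_r|\le\frac{5N}\epsilon\big(\min\{z,b\}+\psi_{4\epsilon}(z)\big).
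\]

\emph{Long delays.} These have positive weight only if $\beta_1>0$. If $r\ge N$ and the index $s$ occurs in $R_r$, then \eqref{eq:selfbound} holds for every $u\in B_k$. Put $y:=\max\{z-b,0\}$. Maximizing over $u$ and using $\beta_1\le\sqrt{\beta_2}$, we obtain
\[
D_{s+r}\ge\epsilon+\beta_2^{r/2}y/2\ge\epsilon+\beta_1^ry/2.
\]
Apply Lemma~\ref{lem:abel} with this lower bound and $\phi\equiv Nz$. Since $z=\min\{z,b\}+y$,
\[
|R_r|\le\frac{5Nz}{\epsilon+\beta_1^ry/2}\le\frac{5N}\epsilon\big(\min\{z,b\}+\min\{z,2\epsilon/\beta_1^r\}\big).
\]
The weight $w_r$ is the length of $[\beta_1^{r+1},\beta_1^r]$. Hence
\[
\sum_{r\ge0}w_r\min\{z,2\epsilon/\beta_1^r\}\le\int_0^1\min\{z,2\epsilon/u\}\,du\le\psi_{4\epsilon}(z).
\]

Adding the two ranges of $r$ and restoring the coordinate index, we find
\[
|U_k(I)_i|\le\frac{5\gamma N}\epsilon\big(\min\{Z_{k,i},b_i\}+2\psi_{4\epsilon}(Z_{k,i})\big).
\]
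The triangle inequality gives $\|(b_i)_i\|\le2G\le\lambda$, and we also have $4\epsilon\sqrt d\le\lambda$. By Lemma~\ref{lem:psi}, both $(\min\{Z_{k,i},b_i\})_i$ and $(\psi_{4\epsilon}(Z_{k,i}))_i$ have norm at most $\psi_\lambda(Z_k)$. This proves \eqref{eq:loginf}. \qed

\subsection{Proof of Lemma~\ref{lem:calm}}
Say that block $l$ \emph{spoils} block $k\ge l$ if $Q_l\ge2^{k-l}\nu^2$. Put $y=Q_l/\nu^2$. If $y<1$, block $l$ spoils nothing. Otherwise it spoils
\[
1+\lfloor\log_2y\rfloor\le2\log_2(1+y)\le3\log(1+y)
\]
consecutive blocks, starting at $l$. By \eqref{eq:B}, the blocks of one window spoil at most $W/4$ blocks in total, all in that window or the next. Each window therefore contains at most $W/2$ spoiled blocks, and its other blocks are calm.

Let $t$ lie in a calm block $B_k$. For $s\in B_l$ with $s\le t$, we have $\beta_2^{t-s}\le e^{1-(k-l)}$. Thus
\[
\frac1N\sum_{s\le t}\beta_2^{t-s}\|\xi_s\|^2\le e\nu^2\sum_{m\ge0}(2/e)^m\le16\nu^2.
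\]
Minkowski's inequality in the expansion of $v_{t,i}$ now gives $\sqrt{v_{t,i}}\le\sqrt v+2G+4\nu$. \qed

\subsection{Proof of Lemma~\ref{lem:product}}
Split $S$ into its even and odd indices. For either part $S'$, conditioning successively from the largest index gives $\E\prod_{k\in S'}(1+X_k)\le e^{b|S'|}$. By Cauchy--Schwarz, $\E\prod_{k\in S}(1+X_k)^{1/2}\le e^{b|S|/2}$. Markov's inequality completes the proof. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Proposition~\ref{prop:lower}}

We use the function of \citet{carmon}, with the constants given in \citet[Lemma~2]{arj}. For every $d$, there is $F_d:\R^d\to\R$ with the following properties:
\begin{itemize}
\item $F_d(0)-\inf F_d\le12d$, the gradient $\nabla F_d$ is $152$-Lipschitz, and $\|\nabla F_d\|_\infty\le23$;
\item if $x$ is supported on $\{1,\dots,j-1\}$ for some $j\le d$, then $\nabla F_d(x)$ is supported on $\{1,\dots,j\}$ and $\|\nabla F_d(x)\|>1$.
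\end{itemize}
Set
\[
B:=\lceil T^{1/(3-2H)}\rceil,\qquad d:=\lceil T/B\rceil,\qquad a:=\frac{B^{H-1}}{64},\qquad f(x):=152a^2F_d\Big(\frac x{152a}\Big).
\]
Then $f$ is $1$-smooth. Since $d\le2B^{2-2H}$, we also have $f(0)-\inf f\le1824a^2d\le1$.

At time $t$, let the oracle return $\nabla f(x_t)$ with coordinate $j(t):=\lceil t/B\rceil$ set to zero. The error lies in that one coordinate and has size at most $23a\le B^{H-1}\le1$. Hence $Q_k\le1$. For any block length $N$, let $n_i$ count the times $t\in B_k$, $t\le T$, with $j(t)=i$. Then
\[
N^2Z_k^2\le B^{2H-2}\sum_in_i^2\le B^{2H-2}N\min\{N,B\}\le N^{2H}.
\]
The oracle therefore belongs to case (d), with $\sigma=1$.

By induction on $t$, a zero-respecting method has both $x_t$ and $g_t$ supported on $\{1,\dots,j(t)-1\}$. It follows that, for all $t\le T$,
\[
\|\nabla f(x_t)\|^2>a^2\ge2^{-13}T^{-(2-2H)/(3-2H)}.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:threshold}}

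Put $R:=100T^3$ and $A:=R^{1/(1-\vartheta)}$. Let $g_t=x_t+\xi_t$. The independent errors $\xi_t$ equal $A$ and $-A$ with probability $1/(2A^2)$ each, and equal zero otherwise. They have mean zero and variance one.

Each possible noise sequence of length $T$ with at most one nonzero entry has probability at least $(1-A^{-2})^T/(2A^2)\ge1/(4A^2)$. It is enough to show that one such sequence gives $\mathcal G_T>1/4$. Suppose instead that all of them give $\sum_{t\le T}x_t^2\le T/4$.

\paragraph{The run without noise.}
The iterates $x_1,\dots,x_T$ cannot all be at least $3/4$. So there is a first time $t_0\le T-1$ with $|x_{t_0+1}-x_{t_0}|\ge1/(4T)$. For $t\le t_0$, we have $x_t\in[3/4,5/4]$. Let $D$ be the denominator of this run at time $t_0$. Since $|m_{t_0}|\le\frac54T(1-\beta_1)$,
\begin{equation}\label{eq:eff}
\frac{\gamma(1-\beta_1)}D\ge\frac1{5T^2}.
\end{equation}
For Adam, we also have $D\ge\frac34\sqrt{1-\beta_2}$.

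\paragraph{The run with one outlier.}
Now let $\xi_{t_0}=-A$, with all other errors zero. The iterates up to $x_{t_0}$ are unchanged. By our supposition, $\sum_{t\le T}|x_t|\le T/2$, and $|x_{t+1}-x_t|\le\sqrt T$ for $t<T$. For $t=t_0+r\le T-1$, we therefore have
\begin{align}
-m_t&\ge(1-\beta_1)(\beta_1^rA-T/2),\label{eq:num}\\
D_t&\le D+\sqrt{1-\beta_2}\,\big(\sqrt T/2+\beta_2^{r/2}A\big)\le D\big(1+\sqrt T+2\beta_2^{r/2}A\big).\label{eq:den}
\end{align}

Suppose $\beta_1^rA\ge R$ for all these $r$. By \eqref{eq:num}, the iterates then increase from time $t_0$ on. So $x_t\ge3/4$ for all $t\le T$, which is a contradiction.

Otherwise, take the first $r$ with $\beta_1^rA<R$. Since $A>R$ and $\beta_1\ge1/2$, we have $r\ge1$ and $\beta_1^rA\ge R/2$. At this time the denominator has already forgotten the outlier:
\[
\beta_2^{r/2}A\le\beta_1^{r/\vartheta}A\le(R/A)^{1/\vartheta}A=1.
\]
Combining \eqref{eq:eff}, \eqref{eq:num} and \eqref{eq:den}, we obtain
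\[
x_{t+1}-x_t\ge\frac1{5T^2}\cdot\frac{R/4}{4\sqrt T}=\frac54\sqrt T,
\]
which is again a contradiction.

For SGD with momentum, \eqref{eq:eff} and \eqref{eq:num} hold with $D=D_t=1$. The step at time $t_0$ then already has length at least $(A-T/2)/(5T^2)>\sqrt T$, which gives the same contradiction. \qed

\end{document}
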